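# HOW THE STRAIGHTEST PATH TO THE TRUTH CAN MULTIPLY ENTITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kelly has shown that a scientist who counts marbles minimizes retractions by positing no more marbles than the data require, and that $k$ retractions suffice when the true count is $k$. One might hope for the same when the things counted are hidden causes. I show that both conclusions fail, and by how much, when the causes are real rank-one factors of unbounded strength and the data are ever narrower intervals around the entries of a table. For a triangular table with $n$ rows, the least worst-case number of retractions when there are $k$ causes is exactly $k(2n-2k+1)$. Its maximum, $n(n+1)/2$, is the most that any finite, semialgebraic question about that many quantities can cost. On some data compatible with a single cause, every convergent method that names fewer than $n$ causes is strongly beaten in terms of timed retractions. For complete three-way tables with all sides at least $k$, the cost of counting $k$ causes lies between $k^2/3$ and $3k^2$. The lower bounds persist under Gaussian noise.

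## 1 THE PARSIMONY PUZZLE

Why posit no more entities than the evidence demands? Kelly [9] answers by studying a machine that emits finitely many marbles at unknown times. A scientist who must converge to the total count can be made to retract $k$ times when that count is $k$. She meets this bound by reporting the number of marbles seen so far, whereas positing an extra marble exposes her to a needless U-turn. Thus parsimony keeps her on the straightest path to the truth.

The entities that divide realists from anti-realists do not roll out of a machine, however. They are inferred from their combined effects. Kelly's argument survives in some such cases, including the inference of the rank of a fully measured matrix. It is natural to hope that it covers the counting of hidden factors in general, perhaps with a constant multiple of $k$ in place of $k$.

The general efficiency theorems do not settle the matter. Kelly's own [9, 10], their extension to random methods [12], and the topological accounts [7, 14] all obtain simplicity from the structure of the problem. That leaves open how simplicity relates to the number of entities, and how many retractions the count will cost. Kelly notes that the order is reversed if marbles vanish instead of appearing, but in that example the opposite fixed bias works. Closer to the present concern, Kelly and Mayo-Wilson [11] show that the inferred direction of a causal arrow can be made to flip repeatedly. There the number of arrows rises throughout, so parsimony remains good advice.

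Algebraists have found reasons for doubt. Tensors of low rank can converge to tensors of higher rank [5]. A triangular table that requires $n$ factors can be a limit of tables that require one [1, Example 2.10]. The rank loci of binary forms are nested in a zigzag order that visits each rank once [4; 3, Proposition 19]. These facts show that a count can be forced downward. The cost of inquiry depends on something further, namely how long it can be forced *up and down*.

That is the quantity determined below, exactly for triangular tables and up to a constant factor for three-way tables. To my knowledge, both results are new. Neither contradicts Kelly's theorems. They mark a limit on what can be concluded from such theorems about ontological economy.

## 2 ILLUSTRATION: COUNTING CAUSES

Suppose that one cohort enters a study in each of $n$ years, so that cohort $i$ has a measurable response $x_{ij}$ in each year $j\ge i$. Each hidden cause has a strength in each year, each cohort has a susceptibility to each cause, and effects add. You are to find the least $k$ for which there are real numbers $u_{il},v_{lj}$ with

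$$x_{ij}=\sum_{l=1}^k u_{il}v_{lj}\qquad(1\le i\le j\le n).$$

Equivalently, you seek the least rank of a matrix that agrees with $x$ on and above the diagonal. Measurement is never exact, but it improves without limit. Call this the *triangular problem*.

Take $n=2$. The count is zero if all three entries vanish. It is two if $x_{12}=0$ and $x_{11}x_{22}\ne0$, since then no value in the empty corner makes the determinant vanish. Otherwise it is one.

Now suppose that both diagonal entries have been bounded away from zero, but $x_{12}$ has not. One cause still fits the data. If you venture that answer, however, nature can keep narrowing the interval around $x_{12}=0$ until you say "two". She can then reveal a tiny non-zero value and make you say "one" again. Had you begun with "two", you would have saved a retraction in the worst case, whichever answer is true. Here the needless U-turn is the penalty for parsimony.

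## 3 SWITCHBACKS

With more cohorts, nature can drive the count by unit steps from $0$ up to $n$, down to $1$, up to $n-1$, down to $2$, and so on, until it comes to rest at $\lceil n/2\rceil$. Call this sequence the *switchback*. For $n=4$ it is

$$0,1,2,3,4,3,2,1,2,3,2.$$

The reason is that the triangle contains $n$ maximal rectangles, with $n-1$ overlaps between neighbors. The rank of each of these blocks behaves like a marble count, for better data can force it only upward. By a formula of Woerdeman [16], the number of causes is the sum of the ranks of the rectangles *minus* the sum of the ranks of the overlaps. It will be shown that nature can raise these ranks one at a time, so that no two changes cancel. Each rise in a rectangle then adds a cause, and each rise in an overlap removes one.

## 4 MEASUREMENT PROBLEMS DEFINED

A *measurement problem* consists of a non-empty set $X\subseteq\mathbb R^N$ and a function $f$ from $X$ onto a finite set of *answers*. Each set $f^{-1}(k)$ is assumed to be semialgebraic, that is, a finite Boolean combination of sets defined by polynomial inequalities. Closures are taken in $X$, and $X=\mathbb R^N$ unless otherwise stated.

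A *world* is a decreasing sequence of open boxes with rational corners, whose diameters tend to zero and whose intersection is a point $x\in X$. Its true answer is $f(x)$. Let $e$ range over finite initial segments of worlds, and let $e_-$ be $e$ without its last box. Let $U_e$ be the part of $X$ in the last box of $e$, or all of $X$ if $e$ is empty. The answers in $f(U_e)$ are *compatible* with $e$.

A *strategy* $\sigma$ assigns to each $e$ an answer or "?". It is a *solution* if it stabilizes to the true answer in every world. It *retracts* at $e$ if $\sigma(e_-)$ is an answer and $\sigma(e)\ne\sigma(e_-)$. It is *parsimonious* if it always produces either "?" or the least compatible count.

In the *two-way problem* on a finite set $\Omega$ of cells, $f(x)$ is the least rank of a real matrix that agrees with $x$ on $\Omega$. The triangular problem is a special case. In the *three-way problem*, $x$ is a complete $n_1\times n_2\times n_3$ array, and $f(x)$ is its real tensor rank: the least number of terms $u\otimes v\otimes w$ that sum to $x$. These are measurement problems by the Tarski–Seidenberg theorem.

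## 5 FORCIBILITY AND COST DEFINED

A *pattern* is a non-empty, finite sequence of answers without immediate repetitions. Define

$$E(a)=f^{-1}(a),\qquad E(a_0,\dots,a_m)=f^{-1}(a_0)\cap\overline{E(a_1,\dots,a_m)}.$$

Let $F_e$ be the set of patterns $g$ such that $E(g)$ meets $U_e$. By lemma 10, these are exactly the patterns that nature can force given $e$ in Kelly's forcing game. Call $g$ *forcible* if $E(g)$ is non-empty. Writing $*$ for concatenation, say that $e$ is *settled on* $a$ if $a*g\in F_e$ for each $g\in F_e$ that does not begin with $a$.

As in sections 4 and 5 of [9], worst cases are taken over answers, so no definition of complexity is presupposed. Let $\rho(k)$ be the least number $r$ such that some solution retracts at most $r$ times in every world whose answer is $k$.

The *rivals* of a solution at $e$ are the solutions that agree with it on the proper initial segments of $e$. They are compared with it over the worlds that extend $e$. A solution is *efficient* at $e$ if its worst case is at least as good as that of each rival in every compatible answer. It is *strongly beaten* at $e$ if a single rival has a better worst case in every compatible answer.

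The cost may be the number of retractions. It may also be *timed retractions*, the increasing sequence of stages at which retractions occur. In that case, write $c\le c'$ if $c$ is entrywise at most some subsequence of $c'$ of the same length. A *bound* for a solution over an answer is a finite, non-decreasing sequence from $\mathbb N\cup\{\omega\}$ that lies above all of its costs there. One solution is at least as good as another if it meets every bound the other meets, and better if the converse fails.

## 6 THE MAIN RESULTS

Proofs are deferred to the appendix. The first result adapts the familiar topological analysis of mind changes [7, 14] to the present setting.

**Proposition 1 (patterns determine cost)** *In each measurement problem:*

1. *$\rho(k)$ is the greatest $m$ such that some forcible pattern $(a_0,\dots,a_m)$ ends in $k$;*
2. *$\rho(k)\le\dim f^{-1}(k)\le N$;*
3. *some solution is efficient at every $e$ in terms of the number of retractions, and so attains all the values $\rho(k)$ at once.*

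The principal result evaluates this cost in the triangular problem.

**Proposition 2 (exact cost of counting causes)** *In the triangular problem with $n$ rows, the switchback is forcible, and*

$$\rho(k)=k(2n-2k+1)\qquad(0\le k\le n).$$

So a single cause can cost $2n-1$ retractions, whereas $n$ causes cost only $n$.

**Corollary 3 (counting is as hard as possible)** *In the triangular problem, $\rho(\lceil n/2\rceil)=n(n+1)/2$. No answer in any measurement problem about the same quantities costs more. If $n\ge2$, there is no fixed ranking of the answers such that some solution always produces either "?" or the first compatible answer in that ranking.*

The U-turn argument can even favor the largest possible count over all the others.

**Proposition 4 (parsimony is strongly beaten)** *In the triangular problem, suppose that $e$ excludes zero for each diagonal entry and admits zero for each other entry. Then:*

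1. *all of the answers $1,\dots,n$ are compatible with $e$;*
2. *in terms of timed retractions, each solution that produces an answer $b\ne n$ at $e$ is strongly beaten at $e$ by a rival that produces $n$ and is efficient at $e$;*
3. *unless the solution already produced $b$ at $e_-$, it is also strongly beaten in terms of the number of retractions.*

One might blame the empty half of the table. But quadratic cost arises even when every entry is measured.

**Proposition 5 (complete three-way tables)** *In the three-way problem, if $1\le k\le\min(n_1,n_2,n_3)$, then*

$$k^2/3\le\rho(k)\le3k^2.$$

For two-way tables, the scope of parsimony can be stated exactly. A *rectangle* is the product of a set of rows with a set of columns.

**Proposition 6 (where parsimony works)** *The two-way problem on $\Omega$ has a parsimonious solution if and only if $\Omega$ is a union of rectangles, no two of which share a row or a column. In that case $\rho(k)\le k$.*

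Kelly's general theory imposes four restrictions on problems and defines simplicity in terms of anomalies [9, sections 7–9]. If background assumptions are allowed, those restrictions leave the relation between simplicity and the number of causes entirely open.

**Proposition 7 (any order can be the simplicity order)** *Let $k_1,\dots,k_m$ be any ordering of $1,\dots,m$, and let $n\ge m^2$. The triangular problem has a restriction to a semialgebraic set $X$, with exactly these answers, that satisfies Kelly's restrictions 1–4. At each $e$, its uniquely simplest answer in his sense is the first compatible answer in the given ordering.*

Finally, the lower bounds do not depend on infallible intervals or on deterministic methods. The transfer uses the continuity argument of [11].

**Proposition 8 (noise does not help)** *In a measurement problem, replace the boxes by independent observations of $x$ with standard Gaussian errors. Suppose that an estimator, possibly randomized, converges in probability to $f(x)$ for every $x$. Let $(a_0,\dots,a_m)$ be forcible and let $\varepsilon>0$. Then there are sample sizes $t_0<\dots<t_m$ and an open subset of $X$ that meets $f^{-1}(a_m)$, throughout which the estimator produces each $a_j$ at size $t_j$ with probability exceeding $1-\varepsilon$.*

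Hence the supremum of the estimator's expected retractions over answer $k$ is at least $\rho(k)$.

## 7 CONCLUSION AND PROSPECTS

In the marble problem, the most direct route to the truth is also the most economical in entities. In the triangular problem, the most direct route can pass through every count and then revisit almost all of them repeatedly. Efficiency still gives definite advice, but the advice may be to posit $n$ causes when one would fit.

Some assumptions restore parsimony. If the factors have a known bound, the tables obtainable from $k$ of them form a compact set, and the argument for proposition 6 applies. It applies as well to non-negative factors of complete three-way tables [13]. One may also ask how many causes are needed to approximate the table arbitrarily well, although that changes the question. A realist who defends parsimony by appeal to efficiency needs some such premise.

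Several questions remain. (1) The constant in proposition 5 is undetermined. (2) For $n\times n\times n$ tables, the greatest cost over all answers lies between $n^2/3$ and $n^3$, and I do not know its order. (3) It would be interesting to know which sets of cells, besides triangles, cost one retraction per cell. (4) Efficiency in timed retractions has been established here only at settled data, whereas efficiency in the number of retractions holds everywhere.

## 8 APPENDIX

Two standard facts are used [2, section 2.8]. A non-empty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$, and polynomial maps do not raise dimension.

The following *chain principle* is immediate from the definition of $E$. Suppose that $(a_0,\dots,a_m)$ is a pattern, that $f$ equals $a_j$ on a non-empty set $C_j$, and that $C_j\subseteq\overline{C_{j+1}}$ for $j<m$. Then $C_0\subseteq E(a_0,\dots,a_m)$.

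Let $\sigma^*$ produce $a$ when the data are settled on $a$, and otherwise repeat its previous output, beginning with "?". By lemma 10 it is well defined and is a solution.

For a triangular table $x$, let $x[i,j]$ be the block with rows $1,\dots,i$ and columns $j,\dots,n$. The *profile* of $x$ is the sequence $p=(p_0,\dots,p_{2n})$ given by

$$p_{2i-1}=\operatorname{rank}x[i,i],\qquad p_{2i}=\operatorname{rank}x[i,i+1],$$

where empty blocks have rank zero. Successive blocks differ by adding a row or deleting a column. So every profile is *admissible*, meaning that its entries are non-negative integers, that $p_0=p_{2n}=0$, and that each odd-indexed entry exceeds each of its neighbors by $0$ or $1$.

Order admissible sequences coordinatewise. Let $S_p$ be the set of tables with profile $p$, and put

$$|p|=\sum_t p_t,\qquad \varphi(p)=\sum_{t\text{ odd}}p_t-\sum_{t\text{ even}}p_t.$$

**Proof of proposition 1.** Take a world that extends $e$ and has answer $k$. List the answers on which its initial segments are settled from $e$ onward, deleting immediate repetitions. By lemma 10, the result is a pattern $(a_0,\dots,a_m)\in F_e$ with $a_m=k$.

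From $e$ onward, $\sigma^*$ retracts $m$ times, plus once more if $\sigma^*(e_-)$ is an answer other than $a_0$. By lemma 9, each rival can be made to produce the same pattern after $e$ in a world with answer $k$, and so retracts at least as often. This proves (3).

Taking $e$ empty gives the upper bound in (1), and lemma 9 gives the lower bound. Part (2) follows from lemma 10.1. ■

**Proof of proposition 2.** Lemmas 12 and 13 yield, by induction on $m$:

(†) $E(a_0,\dots,a_m)$ is the union of the sets $S_{q_0}$, taken over all chains $q_0<\dots<q_m$ of admissible sequences with $\varphi(q_j)=a_j$.

In such a chain $m\le|q_m|$. Let $p$ be admissible with $\varphi(p)=k$, and take $i_l,j_l$ as in lemma 13. Since $i_l\ge l$ and $j_l\le n-k+l$,

$$|p|=\sum_{l=1}^k\bigl(2(j_l-i_l)+1\bigr)\le k(2n-2k+1).$$

This proves the upper bound.

Equality holds for the table with ones in the cells $(l,n-k+l)$, for $1\le l\le k$, and zeros elsewhere. Counting the ones in each block gives its profile:

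$$p_{2i-1}=\min(k,\,n-k+1,\,i,\,n-i+1),\qquad p_{2i}=\min(k,\,n-k,\,i,\,n-i).$$

For $0\le h\le n$, let $k_h=h/2$ if $h$ is even and $k_h=n-(h-1)/2$ if $h$ is odd. These numbers list each answer once, in the order $0,n,1,n-1,\dots$. Let $p^h$ be the profile just displayed, with $k=k_h$. Then

$$p^h_{2i-1}=\min(\lceil h/2\rceil,\,i,\,n-i+1),\qquad p^h_{2i}=\min(\lfloor h/2\rfloor,\,i,\,n-i).$$

So $p^h$ arises from $p^{h-1}$ by adding one to certain coordinates, whose indices all have the parity of $h$. Make these additions one at a time. Every intermediate sequence is admissible, because each adjacent pair of its entries agrees with the corresponding pair in $p^{h-1}$ or in $p^h$. Each addition raises $\varphi$ by one if $h$ is odd, and lowers it by one if $h$ is even.

The values of $\varphi$ along the resulting chain therefore form the switchback. By (†), each initial segment of the switchback is forcible. The chain starts at zero and reaches $p^h$ after $|p^h|=k_h(2n-2k_h+1)$ steps. This proves the lower bound for every answer. ■

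**Proof of corollary 3.** The first two claims follow from propositions 2 and 1.2. For the last, note that the set of compatible answers only shrinks. So a strategy that follows a fixed ranking never returns to an answer after producing a different one. But every solution can be led through the switchback, which contains $1,2,1$ as a subsequence. ■

**Proof of proposition 4.** The box $U_e$ contains a diagonal table $y$ with non-zero diagonal entries, whose profile is $p^1$. By lemma 13, $y\in\overline{S_{p^h}}$ for each $h\ge1$. Since $U_e$ is open, (1) follows.

Each table in $U_e$ has non-zero diagonal entries, so its profile is at least $p^1$. If $g\in F_e$, then (†) shows that $E(g)$ contains some $S_q$ with $q\ge p^1$. Hence $y\in\overline{E(g)}$. Since $f(y)=n$, it follows that $e$ is settled on $n$. Apply lemma 11. ■

**Proof of proposition 5.** *Upper bound.* Let $V$ be the space of arrays supported on the $k\times k\times k$ corner. Rank within $V$ agrees with rank in the whole space, since the vectors in a decomposition can be projected. Let $E_V(g)$ be $E(g)$ computed within $V$. The compact group $G=O(n_1)\times O(n_2)\times O(n_3)$ acts on arrays and preserves rank.

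For patterns $g$ ending in $k$, I claim that $E(g)\subseteq G\cdot E_V(g)$. For $g=(k)$, rotate the vectors of a decomposition into the first $k$ coordinates. For the inductive step, let $x\in E(a*g)$. The set $G\cdot\overline{E_V(g)}$ is closed, by compactness of $G$, and so contains $\overline{E(g)}$. Thus $x$ is the image of some $y\in\overline{E_V(g)}$. Since $y$ has rank $a$, it lies in $E_V(a*g)$.

So each forcible pattern ending in $k$ is forcible within $V$. The arrays of rank $k$ in $V$ lie in a polynomial image of $\mathbb R^{3k^2}$. Proposition 1 now gives $\rho(k)\le3k^2$.

*Lower bound.* Let $u=\lfloor k/3\rfloor$ and $s=k-1-u$, so that $u\le s$. Number the coordinates of $\mathbb R^{u+1}$ from $0$ to $u$. The *degree* of a non-zero vector is the index of its last non-zero coordinate.

Given vectors $y_0,\dots,y_s,z_1,\dots,z_s$ in $\mathbb R^{u+1}$, form an array with slices $M_0,\dots,M_s$ as follows. The rows of $M_0$ are $y_0,\dots,y_s$. For $t\ge1$, row $t$ of $M_t$ is $z_t$, and the other rows vanish. All three sides are at most $k$, so the array fits into the given format after padding with zeros. If every $z_t$ is non-zero, lemma 14 gives its rank as

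$$s+\min_\lambda\dim\operatorname{span}(y_0,\ y_1+\lambda_1z_1,\ \dots,\ y_s+\lambda_sz_s).\tag{‡}$$

A *staircase* is a sequence $d=(d_0,\dots,d_s)$ with $d_0=0$, with increments $0$ or $1$, and with $d_s\le u$. Let $Y_d$ be the set of arrays for which $\deg y_t=d_t$ and $\deg z_t=d_{t-1}$ throughout.

The rank on $Y_d$ is $s+d_s+1$. Indeed, all the vectors in (‡) are supported on coordinates $0,\dots,d_s$. Moreover, whenever $d_t>d_{t-1}$, the vector $y_t+\lambda_tz_t$ has degree $d_t$, regardless of $\lambda_t$. Together with $y_0$, these give $d_s+1$ vectors of distinct degrees.

Suppose that adding one to $d_t$ yields another staircase $d'$. There are two cases.

Case A: $t=s$. A small change in $y_s$ raises its degree by one, so $Y_d\subseteq\overline{Y_{d'}}$. The rank rises by one.

Case B: $t<s$. Then $d_{t+1}=d_t+1$. Define $Z$ like $Y_d$, except that $\deg z_{t+1}=d_t+1$. Perturbing first $z_{t+1}$ and then $y_t$ shows that

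$$Y_d\subseteq\overline Z,\qquad Z\subseteq\overline{Y_{d'}}.$$

The rank on $Z$ is only $s+d_s$. To see this, note that $z_{t+1},\dots,z_s$ all have degree greater than $d_t$. So some linear functional $\ell$ is non-zero on each of them, yet vanishes on all vectors supported on coordinates $0,\dots,d_t$. Set $\lambda_j=0$ for $j\le t$. For $j>t$, choose $\lambda_j$ so that $\ell(y_j+\lambda_jz_j)=0$. The span in (‡) then lies in a proper subspace of the space on coordinates $0,\dots,d_s$, so its dimension is at most $d_s$. No choice of $\lambda$ gives less, since only one of the $d_s+1$ vectors of distinct degrees has been affected. Thus the rank falls by one from $Y_d$ to $Z$, and rises by one from $Z$ to $Y_{d'}$.

Now assemble a chain. For $0\le j\le s$, let $W_j$ consist of the arrays in which the first $j$ of the vectors $y_0,z_1,\dots,z_s$ have degree zero and all other vectors vanish. Such an array amounts to a diagonal matrix of rank $j$. Each $W_j$ lies in the closure of the next, and $W_s\subseteq\overline{Y_{(0,\dots,0)}}$. This gives $s+1$ changes of rank.

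Next, for $c=1,\dots,u$ in turn, raise $d_s,d_{s-1},\dots,d_c$ from $c-1$ to $c$, in that order. Each step yields a staircase, and round $c$ contributes $1+2(s-c)$ changes of rank. The final rank is $s+u+1=k$. Write $k=3u+r$, where $0\le r\le2$. By the chain principle and proposition 1,

$$\rho(k)\ge s+1+2us-u^2=3u^2+2ur+r\ge k^2/3.\qquad■$$

**Proof of proposition 6.** Along a world that converges to $x$, the least compatible count never decreases. It stabilizes to the least $k$ such that $x\in\overline{\{f\le k\}}$. So a parsimonious solution exists exactly when all the sets $\{f\le k\}$ are closed. In that case, always producing the least compatible count costs at most $k$ retractions in answer $k$.

If $\Omega$ has the stated form, its rectangles can be factored separately. Hence $f$ is the greatest of their ranks, and the sets $\{f\le k\}$ are closed.

Otherwise, view $\Omega$ as a bipartite graph on rows and columns. Some component is not complete, so some row and column are at distance three. Thus $\Omega$ contains cells $(i,j),(i,j'),(i',j')$ but not $(i',j)$. Put $x_{ij}=x_{i'j'}=1$ and $x_{ij'}=\delta$, with zeros elsewhere in $\Omega$. The count is one for $\delta\ne0$ and two for $\delta=0$, so $\{f\le1\}$ is not closed. ■

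**Proof of proposition 7.** For $0\le\beta<\alpha\le n$, consider the sequence with ones at indices $1,3,\dots,2\alpha-1$ and $2,4,\dots,2\beta$, and zeros elsewhere. It is admissible, and its count is $\alpha-\beta$. Raise $\alpha$ to increase the count and $\beta$ to decrease it. This yields a chain $q_1<\dots<q_m$ with $\varphi(q_j)=k_j$, in which $\alpha$ never exceeds $\sum_j k_j\le m^2$. Let $X=\bigcup_jS_{q_j}$.

By lemma 13, the answers compatible with $e$ form a final segment $L_e$ of the given ordering, and $F_e$ consists of the non-empty subsequences of $L_e$. Kelly's backwards-maximally forcible patterns are therefore the initial segments of $L_e$. An anomaly in his sense occurs exactly when $L_e$ shrinks, so the first entry of $L_e$ is uniquely simplest.

Restriction 1 holds by lemma 10.4. Restriction 2 holds because each pattern in $F_e$ is a subsequence of $L_e$. For restriction 3, choose a point of $U_e$ in the second answer of $L_e$, and extend $e$ by a box around it that excludes the first. Restriction 4 holds because always producing the first entry of $L_e$ is a solution. ■

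**Proof of proposition 8.** The sampling distribution is continuous in $x$ in total variation. So the probability of producing a given answer at a given sample size is continuous in $x$.

Begin with $O_0=X$. Given an open set $O_j$ that meets $E(a_j,\dots,a_m)$, choose $x_j$ in the intersection. Choose $t_j$, larger than the earlier sizes, at which the estimator produces $a_j$ with probability exceeding $1-\varepsilon$ under $x_j$. Let $O_{j+1}$ be the open subset of $O_j$ on which that inequality holds. It contains $x_j$, and hence meets $E(a_{j+1},\dots,a_m)$ if $j<m$. The set $O_{m+1}$ is as required. ■

**Lemma 9 (forcing)** *Let $(a_0,\dots,a_m)\in F_e$, let $\sigma$ be a solution, and let $t$ be at least the length of $e$. In some world that extends $e$ and has answer $a_m$, $\sigma$ produces $a_0,\dots,a_m$ in order at stages later than $t$.*

**Proof.** Choose $x\in U_e\cap E(a_0,\dots,a_m)$. Present boxes shrinking to $x$ until $\sigma$ produces $a_0$ at a stage later than $t$. If $m=0$, continue to present such boxes forever. Otherwise the current box is a neighborhood of $x$, and so meets $E(a_1,\dots,a_m)$. Proceed by induction. ■

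**Lemma 10 (settling)**

1. *If $(a_0,\dots,a_m)$ is forcible, then $m\le\dim f^{-1}(a_m)$.*
2. *Each $e$ is settled on at most one answer. In each world, all sufficiently long initial segments are settled on the true answer.*
3. *If successive extensions $e_0,\dots,e_m$ of $e$ are settled on the respective entries of a pattern $g$, then $g\in F_e$. Here $e_0=e$ is allowed.*
4. *In Kelly's $g$-forcing game given $e$, nature has a winning strategy if $g\in F_e$, and the scientist has one otherwise.*

**Proof.** (1) For each pattern $a*g$, the set $E(a*g)$ lies in $\overline{E(g)}\setminus E(g)$. So each prefixed answer lowers the dimension.

(2) By (1), only finitely many patterns are forcible. If $e$ were settled on two answers, every member of the non-empty set $F_e$ could be lengthened within $F_e$, which is impossible. Along a world converging to $x$, the set $U_e$ eventually misses each $\overline{E(g)}$ that does not contain $x$. From then on, $e$ is settled on $f(x)$.

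(3) Write $g=(a_0,\dots,a_m)$. Some pattern in $F_{e_m}$ begins with $a_m$, so $(a_m)\in F_{e_m}$. If $(a_{j+1},\dots,a_m)\in F_{e_{j+1}}\subseteq F_{e_j}$, then $(a_j,\dots,a_m)\in F_{e_j}$, because $e_j$ is settled on $a_j$. Hence $g\in F_{e_0}\subseteq F_e$.

(4) Nature wins if she presents a world extending $e$ in which the scientist either fails to converge to the truth or produces $g$ as a subsequence from $e$ onward. If $g\in F_e$, the procedure in lemma 9 achieves this. Otherwise, let the scientist produce the settled answer when there is one and "?" when there is not. She wins by (2) and (3). ■

**Lemma 11 (Kelly's U-turn at settled data)** *Let $e$ be settled on $a$, and let solution $\sigma$ produce an answer $b\ne a$ at $e$. Let $\tau$ follow $\sigma^*$ on $e$ and its extensions, and follow $\sigma$ elsewhere. In timed retractions, $\tau$ is efficient at $e$ and strongly beats $\sigma$ there. If $\sigma(e_-)\ne b$, it also strongly beats $\sigma$ in the number of retractions.*

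**Proof.** Let $i$ be the length of $e$, and let $r$ list the common retraction times before $i$. Fix an answer $k$ compatible with $e$. Since $e$ is settled on $a$, some pattern in $F_e$ begins with $a$ and ends in $k$. Let $g$ be a longest one, of length $d+1$, and write $\omega[d]$ for $d$ copies of $\omega$.

By lemma 10.3, $\tau$ retracts at most $d$ times after $e$ in answer $k$. So it meets the bound $r*i*\omega[d]$. If it does not retract at $e$, it meets $r*\omega[d]$.

By lemma 9, any rival can be made to produce $g$ arbitrarily late. So each of its bounds is at least $r*\omega[d]$. If $\tau$ retracts at $e$, the rival must also abandon their common previous answer, at stage $i$ or later, before producing $g$. Its bounds are then at least $r*i*\omega[d]$. Hence $\tau$ is efficient at $e$.

The solution $\sigma$ must abandon $b$ after stage $i$ and before producing $g$. So each of its bounds is at least $r*(i+1)*\omega[d]$, which is strictly worse than the bound for $\tau$. Finally, if $\sigma(e_-)\ne b$, then $\sigma$ retracts at $e$ whenever $\tau$ does, and can be made to retract $d+1$ times afterward. ■

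**Lemma 12 (Woerdeman's formula [16])** *If $x\in S_p$, then $f(x)=\varphi(p)$.*

**Proof.** Call row $i$ *new* if $(x_{ii},\dots,x_{in})$ is outside the row space of $x[i-1,i]$. The number of new rows is $\sum_i(p_{2i-1}-p_{2i-2})=\varphi(p)$. In any completion, a new row is outside the span of its predecessors, so $f(x)\ge\varphi(p)$.

Conversely, complete the rows from the top down. Fill each new row arbitrarily. Fill each other row by the same combination of earlier rows that yields its specified part. The result has rank $\varphi(p)$. ■

**Lemma 13 (closure of profiles)** *Let $p$ be admissible, with $\varphi(p)=k$.*

1. *There are indices $i_1<\dots<i_k$ and $j_1<\dots<j_k$, with $1\le i_l\le j_l\le n$, such that $p_t$ is the number of $l$ satisfying $2i_l-1\le t\le2j_l-1$.*
2. *$S_p$ is non-empty, and $\overline{S_p}=\bigcup_{q\le p}S_q$.*

**Proof.** (1) The sequence $p$ rises only on arriving at odd indices and falls only on arriving at even ones. It has $\varphi(p)=k$ unit rises and equally many unit falls. Let the rises occur at the indices $2i_l-1$ and the falls at the indices $2j_l$. Since $p$ is non-negative, the $l$th rise precedes the $l$th fall. The formula follows.

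(2) Put ones in the cells $(i_l,j_l)$ and zeros elsewhere. The ones occupy distinct rows and columns, so the rank of a block is the number of ones it contains. By (1), this table lies in $S_p$.

Let $V_p=\bigcup_{q\le p}S_q$. It is defined by the vanishing of minors, so it is closed. It remains to show that $S_p$ is dense in it. The parametrization used is the state-space realization of time-varying systems theory [6].

For $1\le i\le n$, take a row vector $u_i$ and a column vector $v_i$, each of length $p_{2i-1}$. For $i<n$, take matrices $P_i$ of size $p_{2i-1}\times p_{2i}$ and $Q_i$ of size $p_{2i}\times p_{2i+1}$. Let the polynomial map $\Phi$ send these parameters to the table

$$x_{ij}=u_i(P_iQ_i)\cdots(P_{j-1}Q_{j-1})v_j.$$

The block $x[i,i]$ factors through dimension $p_{2i-1}$, and $x[i,i+1]$ factors through dimension $p_{2i}$. So the image of $\Phi$ lies in $V_p$.

Conversely, given $x\in V_p$, let $R_i$ and $R_i'$ be the row spaces of $x[i,i]$ and $x[i,i+1]$. Take $u_i=(x_{ii},\dots,x_{in})\in R_i$. Let $P_i:R_i\to R_i'$ delete the first coordinate, let $Q_i:R_i'\to R_{i+1}$ be the inclusion, and let $v_j$ read the first coordinate on $R_j$. The displayed equation holds. Choosing bases and padding with zeros gives parameters of the required sizes. So the image of $\Phi$ is exactly $V_p$.

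At some point of $S_p$, select in each block a non-zero minor of the size prescribed by $p$, counting empty minors as $1$. The product of these minors, composed with $\Phi$, is a non-zero polynomial in the parameters. It is therefore non-zero on a dense set, which $\Phi$ maps into $S_p$. By continuity, $S_p$ is dense in $V_p$. ■

**Lemma 14 (substitution; cf. [8] and [15, Lemmas 2.2 and 3.4])** *If $M_1,\dots,M_s$ are linearly independent matrices of rank one, then the array with slices $M_0,\dots,M_s$ has rank*

$$s+\min_\lambda\operatorname{rank}\Bigl(M_0+\sum_{t=1}^s\lambda_tM_t\Bigr).$$

**Proof.** The rank of an array is the least number $r$ of rank-one matrices whose span contains its slices. So the displayed number is an upper bound. Given a minimal such family, the exchange lemma replaces $s$ of its members by $M_1,\dots,M_s$ without changing its span. Hence some matrix $M_0+\sum_t\lambda_tM_t$ is a combination of the remaining $r-s$ members, and has rank at most $r-s$. ■
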